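# Limits of Krasovskii Control Functionals for the Safe Stabilization of Stochastic Time-Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan, Ren and Sun introduced control Lyapunov-Krasovskii and barrier-Krasovskii functionals for stochastic time-delay systems with unconstrained input. We construct a planar system, Lipschitz on bounded sets, that has both functionals and the small control property, although from a certain safe initial history no control yields a global solution. We then give two remedies. First, for coefficients bounded on bounded sets and initial histories of finite $p$-variation, $p>2$, an Osgood condition is the exact limit on how fast a feedback may grow with the $p$-variation of the history. Second, no growth condition is needed if the system and the functional are insensitive to short bursts in the immediate past, as holds for constant discrete and distributed delays. From continuous initial histories, a two-mode controller then achieves stabilization, or almost sure safety if the constraint functional is bounded above. Examples show that this result needs the control inequality at histories with a jump, and that Sontag's formula cannot replace the controller.

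**Index Terms.** Barrier functionals, continuation of solutions, counterexamples, Lyapunov-Krasovskii functionals, stochastic delay equations.

## I. Introduction

Control Lyapunov and barrier functions reduce controller design to an inequality that is checked one state at a time. Without delays, such an inequality yields a stabilizing feedback [3]–[5], and reciprocal barriers give almost sure safety under noise [6]. The argument relies on compactness: a continuous feedback is bounded on a compact sublevel set, so a solution that remains there can be continued.

For time-delay systems, Krasovskii-type control functionals are developed in [2], [7], [8]. Pan, Ren and Sun [1] extend them to stochastic systems. They state that a stochastic control Lyapunov-Krasovskii functional (SCLKF) with the stochastic small control property (SSCP) makes Sontag's formula globally stabilizing [1, Thm. 1]. They also state that a stochastic control barrier-Krasovskii functional (SCBKF) with a Lipschitz feedback gives safety [1, Thm. 2].

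Bounded sets of histories, however, are not compact. Earlier works compensate with additional structure. Jankovic [9] obtains a uniform lower bound on the input coefficient for a particular class of systems. Karafyllis and Jiang [10] express the decrease condition through a finite-dimensional function of the history. Yorke [11] showed that a bounded solution of a delay equation may fail to be continuable if the right-hand side is unbounded on bounded sets. His example suggests that a particular feedback can fail, but it leaves open whether some other control must succeed.

This paper answers that question. Its contributions are as follows.

1. We give a system with an SCLKF, the SSCP and an SCBKF for which *every* control fails (Theorem 1). Hence [1, Thm. 1] needs an additional hypothesis, and "Lipschitz" in [1, Thm. 2] cannot be weakened to "locally Lipschitz".
2. For coefficients bounded on bounded sets, we find the exact admissible growth of a feedback in the $p$-variation of the history (Theorems 1 and 2).
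3. For burst-insensitive data, we show that the control inequality alone yields a working controller (Theorem 3). Neither a uniform bound on the input coefficient nor a finite-dimensional reduction is assumed. The proof uses a feature of [1] that [2] lacks: the inequality is imposed on *piecewise* continuous histories. Proposition 2 shows that this is essential, even for smooth deterministic systems.

To our knowledge, these results are also new in the deterministic case.

Section II fixes the setting. Section III contains the counterexample and the growth condition. Section IV constructs the controller, Section V examines its hypotheses, and Section VI concludes.

## II. Preliminaries

Fix $\Delta>0$. Let $\mathcal C$ be the space of continuous maps $[-\Delta,0]\to\mathbb R^n$. Let $\mathcal{PC}$ be the space of right-continuous maps with left limits and finitely many jumps. Both carry the supremum norm $\|\cdot\|$, and $x_t(\theta):=x(t+\theta)$. The classes $\mathcal K$ and $\mathcal K_\infty$ have their usual meaning.

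For $\phi\in\mathcal C$ and $y\in\mathbb R^n$, let $\phi^y$ equal $\phi$ on $[-\Delta,0)$ and $y$ at $0$. These histories form a set $\mathcal H$ with $\mathcal C\subset\mathcal H\subset\mathcal{PC}$. The $p$-variation of $\phi$ is
$$v_p(\phi):=\sup_{k}\ \sup_{\theta_0\le\dots\le\theta_k}\ \sum_{i=1}^k|\phi(\theta_i)-\phi(\theta_{i-1})|^p .$$

### A. Systems and Control Functionals

As in [1], consider
$$dx(t)=\big(f(x_t)+g(x_t)u\big)dt+\rho(x_t)\,dw(t),\qquad x_0=\xi. \tag{1}$$
Here $u\in\mathbb R^m$ is unconstrained, $w$ is a Brownian motion, and $f,g,\rho$ are locally Lipschitz on $\mathcal{PC}$ and vanish at $0$. Initial histories are taken in $\mathcal C$.

A *solution* is an adapted pair $(x,u)$ that satisfies (1) on a stochastic interval $[0,\zeta)$, with $x$ continuous and $\int_0^t|u|\,ds<\infty$ for $t<\zeta$. It is *global* if $\zeta=\infty$ almost surely.

We call $U(\phi)=U_1(\phi(0))+U_2(\phi)$ *separable* if:

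- $U_1$ is twice continuously differentiable and lies between two $\mathcal K_\infty$ functions of $|\phi(0)|$;
- $U_2\ge0$ is locally Lipschitz, and the right derivative of $t\mapsto U_2(x_t)$ is a continuous functional $D^+U_2$ of $x_t$ alone.

These are the smoothly separable, continuously i-differentiable functionals of [1]. Itô's formula gives
$$dU(x_t)=\big(a(x_t)+b(x_t)u\big)dt+dM(t), \tag{2}$$
where $M$ is a continuous local martingale and
$$a=\nabla U_1^\top f+\tfrac12\operatorname{tr}\big[\rho^\top\nabla^2U_1\,\rho\big]+D^+U_2,\qquad b=\nabla U_1^\top g .$$
Note that $b(\phi)=0$ whenever $\phi(0)=0$. Since $u$ is unconstrained, the definitions of [1] take the following form.

**Definition 1** ([1]). A separable functional $V$, bounded above by a $\mathcal K_\infty$ function of $\|\phi\|$, is an *SCLKF* if for some $\gamma_1\in\mathcal K$ and all nonzero $\phi\in\mathcal{PC}$,
$$b(\phi)=0\ \Longrightarrow\ a(\phi)<-\gamma_1(V(\phi)).$$
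The *SSCP* holds if, for each $\eta>0$, every sufficiently small nonzero $\phi$ admits $|u|<\eta$ with $a+bu<-\gamma_1(V)$.

**Definition 2** ([1]). Let $h$ be continuously differentiable, with $\mathbb S=\{h\ge0\}$ and $\operatorname{Int}\mathbb S=\{h>0\}$. A separable functional $B$ on $\operatorname{Int}\mathbb S$ is an *SCBKF* if $1/B$ lies between two class-$\mathcal K$ functions of $h$ and, for some $\gamma_2\in\mathcal K$ and all nonzero $\phi\in\operatorname{Int}\mathbb S$,
$$b(\phi)=0\ \Longrightarrow\ a(\phi)<\gamma_2(h(\phi)).$$

To treat both cases together, we call a separable functional $U$ a *certificate* if it is positive on $\mathcal C\setminus\{0\}$ and, when extended by $+\infty$ outside its domain, is continuous as a map into $[0,\infty]$.

An SCBKF is a certificate, by the bounds on $1/B$. So is an SCLKF. Indeed, $V(\phi)=0$ forces $\phi(0)=0$ and $V_2(\phi)=0$. This gives $b=0$ and $a\ge0$, which Definition 1 allows only for $\phi=0$.

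### B. Continuation of Solutions

The next two facts are standard. We prove them because local Lipschitz continuity gives no bounds on bounded sets of histories.

**Lemma 1.** *Let $\kappa$ be locally Lipschitz on an open set $\mathcal O\subset\mathcal C$, and let $\xi\in\mathcal O$. Then (1) with $u=\kappa(x_t)$ has a unique maximal solution in $\mathcal O$. Almost surely on $\{\zeta<\infty\}$, the history $x_t$ has no limit in $\mathcal O$ as $t\uparrow\zeta$.*

*Proof.* Consider the points whose $1/j$-ball lies in $\mathcal O$ and on whose $1/j$-ball the closed-loop coefficients are $j$-Lipschitz and bounded by $j$. Let $\mathcal O_j$ be the interior of this set. The sets $\mathcal O_j$ increase to $\mathcal O$, and the coefficients are $2j^2$-Lipschitz on $\mathcal O_j$.

Extend the coefficients from $\mathcal O_j$ to globally Lipschitz functionals, solve by [12, Ch. 5], and stop on leaving $\mathcal O_j$. These solutions are consistent. Let $\zeta$ be the limit of the exit times. An orbit that has a limit in $\mathcal O$ at a finite $\zeta$ has compact closure in $\mathcal O$. This closure lies in a single $\mathcal O_j$, which contradicts the exit from $\mathcal O_j$. ∎

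The same construction applies from a random history at a stopping time.

**Lemma 2.** *Let $U$ be a certificate. Suppose that $U(x_t)<\infty$ and $a+bu\le c$ on $[0,\zeta)$, where $c\ge0$ is a constant. Then, almost surely on $\{\zeta<\infty\}$, $U(x_t)$ has a finite limit as $t\uparrow\zeta$, $x$ is bounded, and $\int_0^\zeta|a+bu|\,dt<\infty$.*

*Proof.* By (2),
$$U(x_t)+\int_0^t(c-a-bu)\,ds=U(\xi)+ct+M(t).$$
The left side is nonnegative, so $M$ is bounded below on $\{\zeta<\infty\}$. A continuous local martingale is a time-changed Brownian motion [13, Ch. V], so it either converges or is unbounded in both directions. Hence $M$ converges. The nondecreasing integral then converges, and so does $U(x_t)$. Finally, $x$ is bounded because $U_1(x(t))\le U(x_t)$. ∎

## III. Limits of Stochastic Control Functionals

Lemma 2 keeps the state bounded, but it does not make the state converge at $\zeta$. Section III-A turns this gap into an obstruction for all controls. Section III-B measures it exactly.

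### A. Both Functionals Exist, but No Control Works

Let $\Delta=1$, $n=2$ and $\sigma\in[0,1]$, and let $J$ be the rotation by $\pi/2$. Given a functional $\varepsilon:\mathcal{PC}\to(0,1]$ that is Lipschitz on bounded sets, consider
$$dx=(|x|^2-2)\,x\,dt+\big(Jx-\varepsilon(x_t)x\big)(u\,dt+\sigma\,dw). \tag{3}$$
The input rotates the state and pulls it inward with efficiency $\varepsilon$. The coefficients are Lipschitz on bounded sets and vanish at $0$. For $\ell>0$, put
$$I(\phi)=\int_{-1}^0e^\theta|\phi(\theta)|^2d\theta,\qquad h=\frac{\ell-I}{1+|\phi(0)|^2\,|\ell-I|},$$
$$V=|\phi(0)|^2+I,\qquad B=|\phi(0)|^2+\frac1{\ell-I}. \tag{4}$$
Then $h$ is continuously differentiable, $h\le\ell$, $\mathbb S=\{I\le\ell\}$, and $B=1/h$ on $\operatorname{Int}\mathbb S$.

**Lemma 3.** *For every such $\varepsilon$, $V$ is an SCLKF with the SSCP, and $B$ is an SCBKF. On $\operatorname{Int}\mathbb S$, the locally Lipschitz feedback*
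$$\kappa=\big(|\phi(0)|^2+(\ell-I)^{-2}\big)/\varepsilon \tag{5}$$
*gives $a_V+b\kappa\le-V$ and $a_B+b\kappa\le0$.*

*Proof.* Write $r=|\phi(0)|$. We have $V\le2\|\phi\|^2$ and $D^+I=r^2-e^{-1}|\phi(-1)|^2-I$. Since $\sigma^2(1+\varepsilon^2)\le2$,
$$b=-2\varepsilon r^2,\qquad a_V\le2r^4-V,\qquad a_B\le2r^4+r^2(\ell-I)^{-2}. \tag{6}$$
Thus $b=0$ only if $r=0$, and there $a_B\le0<h$. If $r\le1/2$ and $\phi\ne0$, then $a_V\le-V/2<-V/4$. This proves the SCLKF condition with $\gamma_1(s)=s/4$, and the SSCP with $u=0$. Substituting (5) in (6) gives the last claim. ∎

We now choose an efficiency that decreases each time the state makes a half turn.

**Theorem 1.** *Let $\Phi:[0,\infty)\to[1,\infty)$ be nondecreasing with $\int_0^\infty ds/\Phi(s)<\infty$. There exist a Lipschitz functional $\varepsilon:\mathcal{PC}\to(0,1]$, a number $\ell$ and a constant history $\xi\in\operatorname{Int}\mathbb S$ such that, for every $\sigma\in[0,1]$:*

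1. *the feedback (5) satisfies $|\kappa|\le(B+B^2)\,\Phi(v_p)$ wherever $v_p<\infty$, for every $p\ge1$;*
2. *every solution of (3) from $\xi$, under any control, has $\zeta\le1/9$ almost surely;*
3. *if $u$ is locally integrable on $[0,\infty)$, the maximal solution almost surely leaves $\mathbb S$ before $\zeta$.*

*Proof.* Put $d_k=1/\Phi(k)$ and $D=\pi\sum_{k\ge0}d_k<\infty$. For $k\ge1$, define
$$o_k(\phi)=\sup_{\theta_0\le\dots\le\theta_k}\ \min_{1\le i\le k}|\phi(\theta_i)-\phi(\theta_{i-1})| .$$
Each $o_k$ is 2-Lipschitz, and $o_{k+1}\le o_k$. Moreover $o_k(\phi)\to0$, because $\phi$ is a uniform limit of step functions. With $\chi(s)=\min\{1,\max\{s-1,0\}\}$, let
$$\varepsilon(\phi)=d_0-\sum_{k\ge1}(d_{k-1}-d_k)\,\chi(o_k(\phi)).$$
This functional is 2-Lipschitz. If $N$ is the number of indices $k$ with $o_k(\phi)>1$, then $\varepsilon(\phi)\ge d_N>0$ and $N\le v_p(\phi)$. Item 1 follows. We also have
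$$o_k(\phi)\ge2\ \Longrightarrow\ \varepsilon(\phi)\le d_k. \tag{7}$$

Take $\xi\equiv(3e^D,0)$ and $\ell=9e^{2D}$. Consider any solution, at times $t<\min\{\zeta,1\}$ up to which $|x|\ge2$. Identify $\mathbb R^2$ with $\mathbb C$ and write $x=e^{y+i\vartheta}$, with $\vartheta$ continuous and $\vartheta(0)=0$. Set $\varepsilon_t=\varepsilon(x_t)$. Itô's formula gives
$$d\vartheta=(u+\sigma^2\varepsilon_t)\,dt+\sigma\,dw,\qquad dy=\Big(e^{2y}-2+\frac{\sigma^2}{2}(1+\varepsilon_t^2)\Big)dt-\varepsilon_t\,d\vartheta. \tag{8}$$

We next bound the total inward pull. Since $\xi$ is constant and $t<1$, the number $o_k(x_t)$ is a supremum over chains of times in $[0,t]$. Hence $\varepsilon_t$ is continuous and nonincreasing.

If $|\vartheta(t)|\ge k\pi$, the path has visited $k+1$ points of norm at least 2 in alternately opposite directions. Then $\varepsilon_t\le d_k$ by (7). Consequently,
$$|\vartheta(t)|\le G(\varepsilon_t),\qquad G(\lambda):=\pi\,\#\{k\ge0:d_k\ge\lambda\}.$$
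The function $G$ is nonincreasing, and its integral over $(0,d_0]$ is $D$. Integration by parts gives the pathwise bound
$$\int_0^t\varepsilon_s\,d\vartheta(s)=\varepsilon_t\vartheta(t)-\int_0^t\vartheta\,d\varepsilon_s\le\varepsilon_tG(\varepsilon_t)+\int_{\varepsilon_t}^{d_0}G(\lambda)\,d\lambda\le D .$$
Since $e^{2y}-2\ge e^{2y}/2$ for $|x|\ge2$, equation (8) yields
$$y(t)\ge Y(t):=\ln3+\frac12\int_0^te^{2y}\,ds .$$
In particular $|x|\ge3$. So $|x|$ never reaches 2, and the estimate holds for all $t<\min\{\zeta,1\}$. Now $Y'\ge e^{2Y}/2$, and therefore $0<e^{-2Y(t)}\le1/9-t$. This proves item 2.

If $u$ is locally integrable on $[0,\infty)$, the solution can be continued as long as it is bounded. Hence $y$ is unbounded above on $[0,\zeta)$. In (8), every contribution to $y$ other than $\int e^{2y}dt$ stays bounded. Thus $\int_0^\zeta|x|^2dt=\infty$, and $I(x_t)\ge e^{-1}\int_0^t|x|^2ds$ eventually exceeds $\ell$. ∎

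By Lemma 3, this system meets the hypotheses of [1, Thm. 1], yet it is not globally stabilizable. The dissipation estimate in that proof is valid for as long as the solution exists. For $\sigma=0$, Sontag's feedback does keep $V$ nonincreasing and the state bounded, but the solution ceases to exist by time $1/9$. In contrast to [11], the plant is Lipschitz on bounded sets, and no choice of control avoids the failure.

### B. The Exact Growth Condition

The integral condition in Theorem 1 cannot be relaxed.

**Theorem 2.** *Let $p>2$, and let $\Phi:[0,\infty)\to[1,\infty)$ be nondecreasing with*
$$\int_0^\infty\frac{ds}{\Phi(s)}=\infty. \tag{9}$$
*Let $f,g,\rho$ be bounded on bounded sets, and let $U$ be a certificate. Let $\kappa$ be locally Lipschitz on $\mathcal O=\{\phi\in\mathcal C:U(\phi)<\infty\}$, with $a+b\kappa$ bounded above. Suppose that for each $R$ there is $C_R$ such that*
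$$|\kappa(\phi)|\le C_R\,\Phi(v_p(\phi))\quad\text{whenever }\|\phi\|+U(\phi)\le R\text{ and }v_p(\phi)<\infty .$$
*Then the closed-loop solution from any $\xi\in\mathcal O$ with $v_p(\xi)<\infty$ is global and stays in $\mathcal O$ almost surely.*

*Proof.* Take the solution of Lemma 1 and work on $\{\zeta<\infty\}$. The constants below may depend on the sample path. By Lemma 2, $x$ and $U(x_t)$ are bounded, and hence so are $f,g,\rho$ along the path.

Write $x=y+z$, where $z(t)=\int_0^tg\kappa\,ds$ for $t\ge0$ and $z(t)=0$ for $t\le0$. Each component of $\int\rho\,dw$ is a time change of a Brownian path on a finite interval. It therefore converges at $\zeta$ and has finite $p$-variation. Thus $y$ has both properties, and $z$ is bounded.

Put $A(t)=\int_0^t|g\kappa|\,ds$. Then
$$v_p(x_t)\le2^{p-1}\Big(v_p(y_t)+(2\sup|z|)^{p-1}A(t)\Big)\le c_1+c_2A(t).$$
It follows that $A'\le c_3\Phi(c_1+c_2A)$, and (9) shows that $A$ is bounded on $[0,\zeta)$. Hence $x(t)$ converges, and $x_t$ converges in $\mathcal C$. The limit lies in $\mathcal O$ because $U(x_t)$ is bounded. This contradicts Lemma 1. ∎

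For $U=B$, Theorem 2 gives almost sure safety. A Lipschitz feedback, as assumed in [1, Thm. 2], corresponds to constant $\Phi$. By Theorem 1, the conclusion holds for all systems in this class *if and only if* (9) holds. For instance, growth like $v_p\ln v_p$ is always admissible, whereas growth like $v_p(\ln v_p)^{1+\eta}$ with $\eta>0$ can occur when no safe control exists.

## IV. Two-Mode Controller Design

The efficiency in Theorem 1 registers every half turn, however little time it takes. We now show that excluding this kind of dependence removes the need for a growth condition.

**Definition 3.** A sequence $\phi_k\in\mathcal H$ *settles* if it is bounded, $\phi_k(0)$ converges, and $\phi_k$ converges uniformly on $[-\Delta,-\delta]$ for every $\delta\in(0,\Delta)$. A functional $F$ is *burst-insensitive* on $\mathcal D\subset\mathcal H$ if $F(\phi_k)$ converges for every settling sequence in $\mathcal D$.

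If the pointwise limit $\phi$ of such a sequence belongs to $\mathcal D$, then interleaving $\phi_k$ with $\phi$ shows that $F(\phi_k)\to F(\phi)$.

By dominated convergence, every continuous function of finitely many values $\phi(-\tau_i)$ and integrals $\int K(\theta,\phi(0),\phi(\theta))\,d\nu(\theta)$ is burst-insensitive, provided $K$ is continuous and $\nu$ is a finite measure. The same holds for multiple integrals.

**Assumption 1.** The certificate $U:\mathcal H\to[0,\infty]$ is burst-insensitive. The functionals $f,g,\rho,a,b$ are burst-insensitive on every set $\{U\le R\}$ with $R<\infty$.

Let $\beta:(0,\infty)\to\mathbb R$ and $\mu:(0,\infty)\to(0,\infty)$ be continuous, with $\beta+\mu$ bounded above. Put $q=a-\beta(U)$, and suppose that
$$b(\phi)=0\ \Longrightarrow\ q(\phi)<0\qquad\text{for all }\phi\in\mathcal H\text{ with }0<U(\phi)<\infty. \tag{10}$$

Let $\mathcal O=\{\phi\in\mathcal C:0<U(\phi)<\infty\}$. The controller gain is based on the shortest time in which control authority could be lost. For $\phi\in\mathcal O$, let $T(\phi)$ be the infimum of those $\tau>0$ for which some continuous path $z:[-\Delta,\tau)\to\mathbb R^n$ with $z_0=\phi$ satisfies
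$$\tfrac12U(\phi)\le U(z_t)\le2U(\phi)\ \text{ and }\ q(z_t)\ge0\ \text{ on }[0,\tau),\qquad\inf_{0\le t<\tau}|b(z_t)|=0. \tag{11}$$
The path need not solve (1), and $\inf\emptyset=\infty$.

**Lemma 4.** *Under Assumption 1 and (10), there is a locally Lipschitz functional $k$ on $\mathcal O$ with $k\ge q+1/T$.*

*Proof.* We claim that $T$ is locally bounded away from zero. Otherwise there are $\phi_j\to\phi\in\mathcal O$ and paths $z^j$ satisfying (11) for $\phi_j$, with $\tau_j\to0$. Choose $t_j<\tau_j$ such that $\psi_j=z^j_{t_j}$ has $b(\psi_j)\to0$.

The upper bound on $U$ in (11) makes the sequence $\psi_j$ bounded. It converges to $\phi$ uniformly on each $[-\Delta,-\delta]$. Along a subsequence $\psi_j(0)\to y$, so $\psi_j$ settles to $\phi^y$. Assumption 1 then gives
$$0<U(\phi^y)<\infty,\qquad b(\phi^y)=0,\qquad q(\phi^y)\ge0,$$
contrary to (10).

Thus $q+1/T$ is locally bounded. Combining local constant upper bounds by a locally Lipschitz partition of unity gives $k$. ∎

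The open sets $\mathcal O_c=\{q<\mu(U)\}$ and $\mathcal O_b=\{q>0\}$ cover $\mathcal O$, and $b\ne0$ on $\mathcal O_b$. The controller is
$$u=\begin{cases}0,&\text{coasting mode, used in }\mathcal O_c,\\[2pt]-k\,b^\top/|b|^2,&\text{braking mode, used in }\mathcal O_b.\end{cases} \tag{12}$$
It starts by coasting if $\xi\in\mathcal O_c$ and by braking otherwise. It keeps its mode until the history leaves the corresponding set, which is the usual hysteresis rule. If $U(x_t)=0$, then $u=0$ from that time on.

**Theorem 3.** *Let $U$ be a certificate satisfying Assumption 1 and (10). From every $\xi\in\mathcal C$ with $U(\xi)<\infty$, the controller (12) yields a global solution. Almost surely, $U(x_t)<\infty$ for all $t$, and*
$$a+bu\le\beta(U)+\mu(U)\quad\text{whenever }U(x_t)>0. \tag{13}$$

*Proof.* If $U(\xi)=0$, then $\xi=0$ and the zero solution suffices. Otherwise, apply Lemma 1 in the open set of the current mode. If this phase ends with a limit in $\mathcal O$, that limit lies in the other open set, and the next phase starts there. If not, stop. Let $\zeta$ be the total duration of all phases.

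Inequality (13) holds while coasting. While braking, $a+bu=\beta(U)+q-k\le\beta(U)$. Hence Lemma 2 applies. We work on $\{\zeta<\infty\}$ and write $U_*=\lim_{t\uparrow\zeta}U(x_t)$.

Suppose first that $U_*>0$. The path $x$ is bounded and continuous on $[-\Delta,\zeta)$. So for any $t_j\uparrow\zeta$, a subsequence of $x_{t_j}$ settles. By Assumption 1, $f,g,\rho$ and $a$ are therefore bounded along the path. In particular,
$$\int_0^tf\,ds+\int_0^t\rho\,dw\quad\text{converges as }t\uparrow\zeta. \tag{14}$$
There are three cases.

*Infinitely many phases.* There are coasting intervals $[s_j,t_j]$ accumulating at $\zeta$, with $q(x_{s_j})=0$ and $q(x_{t_j})=\mu(U(x_{t_j}))$. By (14), $x(t_j)-x(s_j)\to0$. Along a subsequence, the interleaved histories $x_{s_j},x_{t_j}$ therefore settle. But the values of $q$ alternate between $0$ and numbers tending to $\mu(U_*)>0$. This contradicts Assumption 1.

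*A last phase that is coasting.* By (14), $x(t)$ converges. Since $0<U_*<\infty$, the history has a limit in $\mathcal O$. Another phase would then start, a contradiction.

*A last phase that is braking.* Here $k=a-(a+bu)$, so $k$ is integrable over the phase by Lemma 2. If $|b|$ is bounded away from zero near $\zeta$, then $gu$ is integrable and $x(t)$ converges, which is impossible as before. Otherwise, for every $t$ close to $\zeta$, the rest of the path satisfies (11) with $\phi=x_t$ and $\tau=\zeta-t$. Hence
$$k(x_t)\ge\frac1{T(x_t)}\ge\frac1{\zeta-t},$$
which contradicts the integrability of $k$.

Thus $U_*=0$. Then $x(t)\to0$, and $x_t$ converges in $\mathcal C$ to a history at which $U$ vanishes. That history is $0$, so $x=0$ on $[\zeta-\Delta,\zeta]$. Near $\zeta$ we therefore have $b=0$, so the controller is coasting and $u$ is integrable up to $\zeta$. The solution continues with $x=0$ and $u=0$. ∎

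**Corollary 1.** *Let Assumption 1 hold, and let $\xi\in\mathcal C$.*

1. *If $U=V$ is an SCLKF, then (12) with $\beta=-\gamma_1$ and $\mu=\gamma_1/2$ gives $x(t)\to0$ almost surely, and $\mathbf P\{\sup_tV(x_t)\ge r\}\le V(\xi)/r$ for all $r>0$.*
2. *If $U=B$ is an SCBKF, $h$ is bounded above and $\xi\in\operatorname{Int}\mathbb S$, then (12) with $\beta=\gamma_2(\sup h)$ and $\mu=1$ keeps $x_t$ in $\operatorname{Int}\mathbb S$ for all $t$, almost surely.*

*Proof.* In the first case, (10) follows from Definition 1. By (13), $V(x_t)+\frac12\int_0^t\gamma_1(V(x_s))\,ds$ is a nonnegative supermartingale, and the maximal inequality gives the stated bound. Almost surely, $V(x_t)$ converges and the integral is finite. Hence $V(x_t)\to0$.

In the second case, (10) follows from Definition 2 for $\phi\ne0$. If $0\in\operatorname{Int}\mathbb S$, it also holds there, since $a(0)=0<\beta$. Theorem 3 applies. ∎

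Theorem 3 evaluates the data only on $\mathcal H$ and uses their Lipschitz continuity only on $\mathcal C$. The next proposition shows that slightly more smoothness than Lipschitz continuity forces burst-insensitivity, whatever the form of the delay. It is a case of the weak continuity theory of Hájek [14] and Choi, Hájek and Lee [15]. We include a proof based on their ideas.

**Proposition 1.** *Let $F:\mathcal C\to\mathbb R$ have a Fréchet derivative that is uniformly continuous on bounded sets. Then $F$ has a unique burst-insensitive extension to $\mathcal H$.*

*Proof.* We first show that for all $R,\eta>0$ there is $N$ with the following property.

(P) If $\phi,\psi_1,\dots,\psi_N$ have norm at most $R$ and the sets $\{\psi_i\ne0\}$ are disjoint, then $|F(\phi+\psi_i)-F(\phi)|\le\eta$ for some $i$.

Suppose not, and fix an integer $r\ge2$. Changing the sign of $F$ if necessary, we find $\phi$ and $N'=r^r+1$ such perturbations, each of which increases $F$ by more than $\eta$. For $s\in[0,1]^{N'}$, let $G(s)$ be the average of $F(\phi+\sum_is_i\psi_i)$ over all permutations of the coordinates of $s$. Then $G$ is symmetric, and
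$$|\nabla G|_1\le L,\qquad|\nabla G(s)-\nabla G(s')|_1\le\omega(|s-s'|_\infty),$$
where the constant $L$ and the modulus of continuity $\omega$ do not depend on $r$. Also $G(\mathbf e)-G(0)>\eta$, where $\mathbf e$ is the last unit vector.

Choose $A_0\supset\dots\supset A_r$ in $\{1,\dots,N'-1\}$ with $|A_j|=r^{r-j}$. Starting at $\mathbf e$, add $\mathbf 1_{A_j}/r$ successively for $j=1,\dots,r$. Before step $j$, the coordinates in $A_{j-1}$ are equal. By symmetry, each corresponding partial derivative has modulus at most $L/|A_{j-1}|$. So $G$ changes by at most $L/r+\omega(1/r)$ in total.

Starting instead at $0$ and using the sets $A_j\cup\{N'\}$, we reach the same point with a change of at most $2L/r+\omega(1/r)$. Hence $\eta<3L/r+2\omega(1/r)$, which fails for large $r$. This proves (P).

Now suppose that $F$ does not converge along a settling sequence in $\mathcal C$. We pass to two subsequences $\phi_i$ and $\phi_i'$ and alter their terms by amounts tending to zero in norm. Since $F$ is Lipschitz on bounded sets, we can arrange the following for some $\eta>0$ and $\delta_i\downarrow0$:

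- $F(\phi_i)-F(\phi'_l)>2\eta$ for all $i,l$;
- $\phi_i$ and $\phi_i'$ equal the limit function on $[-\Delta,-\delta_i]$, and equal the limiting endpoint value on $[-\delta_{i+1},0]$.

For $i<j<l$, the number $F(\phi_i-\phi'_j+\phi'_l)$ differs by more than $\eta$ from $F(\phi_i)$ or from $F(\phi'_l)$. By Ramsey's theorem, the same alternative holds for all triples from an infinite set of indices. In the first alternative, fix $i$ and take $N$ successive pairs $(j,l)$. In the second, fix a large $l$ and take $N$ successive pairs $(i,j)$. In either case the perturbations are nonzero on disjoint sets, contradicting (P).

Finally, define $F(\phi^y)$ as the limit of $F$ along continuous histories that settle to $\phi^y$. Interleaving shows that this is well defined, and no other choice is possible. The $j$th term of a settling sequence in $\mathcal H$ can be made continuous by a linear interpolation within $(-\Delta/j,0)$ that changes $F$ by less than $1/j$. So the extension is burst-insensitive. ∎

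In particular, for an integral functional such as $V$ in (4), Assumption 1 holds whenever $f,g,\rho$ have Hölder continuous derivatives on bounded sets of $\mathcal C$ and are extended to $\mathcal H$ in this way. Theorem 1 shows that Lipschitz coefficients are not enough.

## V. Examples

Two deterministic examples with $\Delta=1$ show the limits of Theorem 3. The first shows that $\mathcal H$ cannot be replaced by $\mathcal C$ in (10).

**Proposition 2.** *There is a system in $\mathbb R^3$ with $C^\infty$ coefficients, one discrete delay and one distributed delay, with the following properties. The functionals (4) satisfy Assumption 1, and they satisfy Definitions 1 and 2 and the SSCP on all continuous histories. Nevertheless, from some constant history in $\operatorname{Int}\mathbb S$, no control yields a solution on $[0,1/9]$.*

*Proof.* Let $\Gamma$ be the closure of the spiral surface
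$$\{r(\cos s,\sin s,e^{-s}):r\ge1,\ s\in\mathbb R\}.$$
The closure adds only the points with $x_3=0$ and $x_1^2+x_2^2\ge1$. Choose a smooth function $K\ge0$ with zero set $\Gamma$. Let $x^*=(3,0,3)$, $\ell=18$ and $A=\operatorname{diag}(J,-1)$, and consider
$$\dot x=(|x|^2-2)x+\big(Ax-\varepsilon(x_t)x\big)u,\qquad\varepsilon(\phi)=|\phi(-1)-x^*|^2+\int_{-1}^0K(\phi(\theta))\,d\theta .$$
Assumption 1 holds, the bounds on $a_V$ and $a_B$ in (6) remain valid, and
$$b=-2\phi_3(0)^2-2\varepsilon|\phi(0)|^2 .$$

If $b(\phi)=0$ and $\phi(0)\ne0$, then $\phi$ runs within $\Gamma$ from $x^*$ to the plane $x_3=0$. No continuous path does this. As the path first approaches the plane, $s=\ln(r/x_3)$ tends to infinity, so $(\cos s,\sin s)$ has no limit. On $\mathcal C$, therefore, $b=0$ only if $\phi(0)=0$. The definitions now follow as in Lemma 3.

Take $\xi\equiv x^*$ and any control. For $t<1$, the unique solution is $x=r(\cos s,\sin s,e^{-s})$, where
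$$\dot s=u,\qquad\dot r=(|x|^2-2)r,\qquad s(0)=0,\quad r(0)=3,$$
because $\varepsilon(x_t)=0$ along this path. Since $\dot r\ge r^3/2$, the solution cannot reach time $1/9$. ∎

Thus a control inequality posed only on continuous histories, as in [2], does not imply stabilizability even for smooth distributed-delay systems. The second example shows that the standard universal formulas can fail where (12) succeeds.

**Proposition 3.** *There is a burst-insensitive functional $\varepsilon:\mathcal{PC}\to(0,1]$, Lipschitz on bounded sets, such that (3) with $\sigma=0$ has the following property. Let $\kappa$ be any feedback that is continuous where $\phi(0)\ne0$, satisfies $a_V+b\kappa\le0$, and has $b\kappa$ bounded on bounded sets. Then the closed loop has no global solution from some $\xi\in\mathcal C$ with $\|\xi\|\le3$.*

*Proof.* Let $Z$ consist of the pairs $(\tau,\psi)$ such that $\tau\ge0$, the map $\psi:[-\frac12,0)\to\mathbb R^2$ is locally Lipschitz, and almost everywhere
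$$2\le|\psi|\le3,\qquad|\psi'(\theta)|\le(\tau-\theta)^{-3},\qquad(\arg\psi)'(\theta)\ge(\tau-\theta)^{-1}. \tag{15}$$
By the Arzelà–Ascoli theorem, $Z$ is closed in $\mathbb R\times L^1$. Put
$$P(\phi)=\big(|\phi(-1)|,\ \phi|_{[-1/2,0)}\big),\qquad\varepsilon(\phi)=\min\big\{1,\ |\phi(-1)|^2+\operatorname{dist}(P(\phi),Z)\big\}.$$
This functional is burst-insensitive and Lipschitz on bounded sets. It is positive on $\mathcal{PC}$, because (15) with $\tau=0$ excludes a left limit at $0$.

If $\|\phi\|\le3$ and $r=|\phi(0)|\ge2$, then $a_V\ge2r^4-3r^2-9\ge11$. On this set, therefore, $\frac12<\varepsilon\kappa\le L$ for some constant $L$. Choose $\tau_0\in(0,\frac1{10}]$ so that
$$3(7+L)\tau_0<\tfrac12,\qquad21+5L\tau^{-2}<\tau^{-3}\quad\text{for }0<\tau\le\tau_0 .$$
Choose a continuous $\xi$ with $\|\xi\|=5/2$ such that:

- $|\xi(-1+t)|=\tau_0-t$ for $t\in[0,\tau_0]$;
- $|\xi|=5/2$ and $(\arg\xi)'=(\tau_0-\theta)^{-1}$ on $[-\frac12,0]$.

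Then $P(\xi)\in Z$.

Suppose that a solution exists on $[0,\tau_0]$. While $2\le|x|\le3$, its radial speed is at most $3(7+L)$, so $2<|x|<3$ throughout. Whenever $P(x_t)\in Z$ and $\tau=\tau_0-t>0$, we have $\varepsilon(x_t)=\tau^2$. Hence
$$(\arg x)'=\kappa>\tfrac12\tau^{-2}>\tau^{-1},\qquad|\dot x|\le21+5L\tau^{-2}<\tau^{-3}.$$
These strict inequalities persist for a short time, and $Z$ is closed. It follows that $P(x_t)\in Z$ for all $t<\tau_0$. Thus $\arg x(t)\to\infty$ as $t\uparrow\tau_0$, which contradicts continuity at $\tau_0$. ∎

Proposition 3 covers the minimum-norm feedback. It also covers Sontag's formula in [1], for which $b\kappa=-\mathfrak a-\sqrt{\mathfrak a^2+\lambda|b|^4}$ with $\mathfrak a=a_V+\gamma_1(V)$ and $\lambda>0$. By Lemma 3 and Corollary 1, the controller (12) stabilizes the same system from every continuous history.

## VI. Conclusion

Krasovskii control functionals do not by themselves guarantee safety or stabilizability, because the control they call for can erode its own effect in finite time. For coefficients bounded on bounded sets, an Osgood condition in the $p$-variation is the exact growth restriction that prevents this. For burst-insensitive data, a two-mode controller needs no such restriction, provided the control inequality also holds at histories with one terminal jump. Its gain is obtained by a compactness argument, and computable bounds for specific classes of systems remain to be found.
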